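\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathsf{E}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tk}[1]{\lVert #1\rVert_{[k]}}

\title{Efficient Evaluation of Many Providers Beyond the $n^{-1/4}$ Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Provider profiling compares hospitals or clinics after adjusting for the patients they treat. The usual benchmark for efficient estimation of standardized outcomes is that nuisance estimates converge faster than $n^{-1/4}$. We study $m$ providers of comparable size and propose weights that balance all of them jointly. The resulting estimators are asymptotically normal and efficient for all but a vanishing fraction of providers when the outcome model has complexity $d=o(\sqrt{nm})$. This corresponds to an outcome error of $o\{(n/m)^{-1/4}\}$, and the propensity score need only be consistent. The threshold is sharp for both direct and indirect standardization. For the indirectly standardized excess risk we also find the minimax rate, up to constants, for the mean of the $k$ largest provider errors, for every $k$. One estimator attains all these rates without positivity or a propensity model. When local market shares are of order $1/m$, the optimal number of providers at which efficiency fails is of order $d^2/n$ over a wide range of $d$.
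\end{abstract}

\noindent\textbf{Keywords:} balancing weights; direct standardization; indirect standardization; minimax rates; provider profiling

\section{Introduction}
A profiling study reports a risk-adjusted measure of quality for each of many healthcare providers \citep{normand}. Direct standardization asks how the whole population would fare under one provider. Indirect standardization compares the outcomes of a provider's patients with those expected if they were reassigned among providers who see similar patients \citep{daignault}.

\citet{susmann} derived the efficient influence functions (EIFs) of the indirect parameters and built targeted minimum loss-based estimators for both kinds of standardization. Their Theorem~4 gives asymptotic normality and efficiency for a fixed provider when a second-order remainder is $o_P(n^{-1/2})$. That remainder is controlled by the product of the errors in the outcome model and the propensity score. The requirement is demanding, because there are $m$ propensity scores to learn and a typical provider has only $N=n/m$ patients.

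For a single parameter, much is known about this product condition. It cannot be weakened if nothing but the two error rates is known \citep{bkw}, though it can under smoothness \citep{robins08,mcclean}. Weights that balance the outcome model remove the need for a propensity rate \citep{athey,hirshberg}. \citet{gyc} extended this to general learning classes and proved optimality, and \citet{gu} and \citet{hu} obtained sharp rates in the partial linear model when both nuisances are learned. For a correctly specified outcome class of complexity $d$ and no propensity rate, the resulting condition is $d=o(\sqrt n)$. This is again an outcome error of $o(n^{-1/4})$. Balancing weights were applied to hospitals by \citet{keele}. \citet{heiler} and \citet{kramer} let the number of treatments grow, with conditions on products of treatment-specific nuisance errors.

We make two contributions. First, we determine what can be achieved when providers are evaluated together. A guarantee for one prespecified provider cannot extend beyond $d\asymp\max(\sqrt n,m)$. For all but a vanishing fraction of providers, the threshold is $d\asymp\sqrt{nm}$. When $m=\sqrt n$, for example, the required outcome rate falls from $n^{-1/4}$ to $n^{-1/8}$. Theorem~\ref{thm:minimax} gives the full range of minimax rates between the worst provider and the average one.

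Second, we construct estimators that reach these limits. Theorem~\ref{thm:main} gives efficient inference for the indirect parameters under any one of three conditions. The first is the product condition of \citet{susmann}. The second is the new condition on the outcome model. The third allows an arbitrary outcome learner, and replaces the propensity rate at sample size $N$ by the rate at sample size $n$. The gain has a simple source. Chance imbalances are nearly independent across providers, so the cost of searching over possible errors of the outcome model is paid once rather than $m$ times.

Several ingredients come from earlier work. Adjusting initial weights on the evaluation sample, so that they balance the differences of a learning class, is the approach of \citet{gu}, following \citet{gyc}. Bounding the $k$ largest biases to obtain inference for most coordinates is an idea of \citet{jm}, who used it for the debiased lasso with a well-estimated precision matrix. Our lower bounds use the familiar device of perturbing both nuisances in one hidden direction \citep{robins09}. The joint balance constraints, the threshold $\sqrt{nm}$ and the rates in $k$ are, to our knowledge, new.

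Section~\ref{sec:causal} defines the parameters. Section~\ref{sec:theory} gives the statistical limits, Section~\ref{sec:estimation} gives the estimators, and Section~\ref{sec:discussion} discusses their scope. All proofs are in the Supplemental Material.

\section{Causal Framework}\label{sec:causal}
We observe $n$ independent copies of $(W,A,Y)\sim P$. The covariates $W$ take values in any measurable space, $A\in\{1,\dots,m\}$ is the provider, $m\ge2$, and $Y\in[0,1]$. In asymptotic statements, $P$, $m$ and all function classes may change with $n$.

\paragraph{Notation} Let $N=n/m$, let $P_n$ be the empirical measure, and write
\[
p_a=P(A=a),\quad \pi_a(w)=P(A=a\mid W=w),\quad \mu(w)=\E[Y\mid W=w],\quad \bar\mu(a,w)=\E[Y\mid A=a,W=w].
\]
For $z\in\mathbb R^m$ and $1\le k\le m$, set
\[
\tk z=\frac1k\max_{|S|=k}\sum_{a\in S}|z_a|,\qquad \ell_k=\log(em/k),\qquad \tau_k=\sqrt{\ell_k/N}.
\]
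This norm is the largest absolute entry when $k=1$ and the mean absolute entry when $k=m$. Products and powers of vectors are coordinatewise. The uniform entropy $H(\cF,\epsilon)$ is the supremum, over finitely supported probability measures $Q$, of the log-size of a smallest $\epsilon$-net of $\cF$ in $L_2(Q)$ made of members of $\cF$. All selections are assumed measurable.

\subsection{Causal Estimands and Identification}
Let $Y^a$ be the outcome under provider $a$, and let $Z$ be a fresh draw from the law of $A$ given $W$. Suppose $Y^a$ is independent of $A$ given $W$. Then \citep{daignault,susmann}
\[
\psi_1(a):=\E[Y^a\mid A=a]=\E[Y\mid A=a],\qquad \psi_2(a):=\E[Y^Z\mid A=a]=\E[\mu(W)\mid A=a].
\]
The indirectly standardized excess risk is $\psi_{\rm D}=\psi_1-\psi_2$, and the outcome ratio is $\psi_{\rm R}=\psi_1/\psi_2$. If $\pi_a>0$, the directly standardized outcome is $\phi(a):=\E[Y^a]=\E[\bar\mu(a,W)]$. Our results concern these observed-data functionals.

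\subsection{Assumptions}
The results on indirect standardization use two assumptions.

\begin{assumption}[Comparable volumes]\label{as:volume}
For a constant $c_0\in(0,1]$, we have $c_0\le mp_a\le1/c_0$ for all $a$.
\end{assumption}

\begin{assumption}[Local market share]\label{as:share}
For a known $\kappa\in[1,m]$, we have $\pi_a\le\kappa/m$ for all $a$.
\end{assumption}

Assumption~\ref{as:share} always holds with $\kappa=m$. We track $\kappa$ explicitly and write $\kappa_k=\min(\kappa,m/k)$. Neither assumption bounds the propensity score from below. Positivity is used only for the direct parameter.

\begin{assumption}[Positivity]\label{as:positivity}
For a known constant $K$, we have $\pi_a\ge1/(Km)$ for all $a$.
\end{assumption}

In finite-sample bounds, the constants in $\lesssim$ and $\asymp$ depend only on $c_0$ and, where it is used, $K$.

\section{Efficiency Theory}\label{sec:theory}
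The nonparametric EIFs, as given by \citet{susmann}, are
\begin{gather*}
\D_{1,a}=\frac{\I[A=a]}{p_a}\{Y-\psi_1(a)\},\qquad
\D_{2,a}=\frac{\pi_a(W)\{Y-\mu(W)\}+\I[A=a]\{\mu(W)-\psi_2(a)\}}{p_a},\\
\D_{{\rm D},a}=\D_{1,a}-\D_{2,a},\qquad
\D_{{\rm R},a}=\frac{\D_{1,a}-\psi_{\rm R}(a)\D_{2,a}}{\psi_2(a)},\\
\D_{\phi,a}=\frac{\I[A=a]}{\pi_a(W)}\{Y-\bar\mu(a,W)\}+\bar\mu(a,W)-\phi(a).
\end{gather*}
The efficiency bound is $\sigma_{\bullet,a}^2=\E\D_{\bullet,a}^2\lesssim m$, so standard errors are of order at most $N^{-1/2}$. For any estimator, define the remainder
\[
\R_\bullet(a)=\hat\psi_\bullet(a)-\psi_\bullet(a)-P_n\D_{\bullet,a},
\]
and define $\R_\phi$ in the same way. We call the estimator \emph{efficient on average} if $\sqrt N\lVert\R_\bullet\rVert_{[m]}=o_P(1)$. For fixed $m$, this says that every provider's estimator is asymptotically linear with the EIF.

For a class $\cF$ of $[0,1]$-valued functions, let $\mathcal M(\cF,\kappa)$ be the set of laws that satisfy Assumptions~\ref{as:volume} and~\ref{as:share} and have $\mu\in\cF$. If $\log|\cF|\le d$, least squares estimates $\mu$ with error of order at most $\sqrt{d/n}$.

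\begin{theorem}[Minimax rate for the $k$ largest errors]\label{thm:minimax}
Let $d\ge2$, $2\le\kappa\le m$, $1\le k\le m$ and $\tau_k\le1$. Then
\[
\sup_{\log|\cF|\le d}\ \inf_{\hat\psi_{\rm D}}\ \sup_{P\in\mathcal M(\cF,\kappa)}\E\tk{\hat\psi_{\rm D}-\psi_{\rm D}}
\asymp
\sqrt{\frac{\log(em/k)}{N}}+\left(1\wedge\sqrt{\frac{\kappa_kd}{n}}\right)\left(1\wedge\sqrt{\frac{d}{kN}}\right),
\]
where the first supremum also ranges over covariate spaces. A single estimator attains the upper bound for all such $k$.
\end{theorem}

The second term has the form of a product of nuisance errors. Its last factor is the error of learning a propensity score of complexity $d$ from the combined patients of $k$ providers, although no propensity model is assumed.

For $k=m$ the rate is $N^{-1/2}+(1\wedge d/n)$, whatever the value of $\kappa$. For $k=1$ and $\kappa=2$, the second term exceeds $N^{-1/2}$ in order once $d\gg\max(\sqrt n,m)$. The proof shows that this last obstruction already applies to one prespecified provider.

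The next result limits asymptotic linearity itself.

\begin{theorem}[Unavoidable exceptions]\label{thm:limit}
Suppose $m\le d=o(n)$, $2\le k\le m$ and $k=O(d^2/n)$. There are a constant $t_0>0$ and families $\mathcal P_n$ of at most $e^d$ laws, each with $p_a=1/m$ and $|m\pi_a-1|\le\frac12\sqrt{m/d}$, such that every sequence of estimators of $\psi_2$ or $\psi_{\rm D}$ satisfies
\[
\liminf_{n\to\infty}\max_{P\in\mathcal P_n}P\Big(\#\{a:\sqrt N|\R_\bullet(a)|>t_0\}\ge k/4\Big)\ge\frac14 .
\]
If $m=o(d)$, the same holds for $\phi$.
\end{theorem}

Suppose $N\to\infty$, and take $k=m$ and $d=c\sqrt{nm}$ for any fixed $c>0$. Then no estimator is efficient on average along every sequence of laws from $\mathcal P_n$. This is so even though positivity holds and the constant $1/m$ estimates every propensity score with vanishing relative error.

\section{Estimation}\label{sec:estimation}
Assign each patient independently and uniformly to one of three folds. We run three rounds, rotating the roles of training fold $T$, auxiliary fold $J$ and evaluation fold $I$. Thus each patient is evaluated once. We describe one round and suppress its index.

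From $T$, obtain an estimate $\hat\mu$ with values in $[0,1]$ and an estimate $\hat\pi$ whose values are probability vectors. The choice $\hat\pi_a\equiv1/m$ is allowed. Write $f_i=f(W_i)$, $\pi_{ia}=\pi_a(W_i)$, and
\[
\lVert f\rVert_n^2=\frac1n\sum_{i\notin T}f_i^2,\qquad \lVert f\rVert_\infty=\max_{i\notin T}|f_i|,\qquad
\delta=\lVert\hat\mu-\mu\rVert_n,\qquad \eta^2=\sum_{a=1}^m\lVert\hat\pi_a-\pi_a\rVert_n^2 .
\]
By Markov's inequality, $\delta$ and $\eta$ are at most of the order of their $L_2(P)$ counterparts in probability. Let $\cT$ be the $\sigma$-field generated by all the covariates, the set $T$, the data in $T$ and the initial estimates.

\subsection{Joint Balancing}
Choose a finite, $\cT$-measurable family $\cH$ of functions to balance. Give each member a code length $L(h)$, in the sense of \citet{barron}, such that
\begin{equation}\label{eq:kraft}
\sum_{h\in\cH}e^{-L(h)}\le1/N,\qquad 1\in\cH,\qquad L(1)=\log(3N).
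\end{equation}
For nonnegative weights $\gamma=(\gamma_{ia})_{i\in I,\,a\le m}$, the squared standardized imbalance of $h$ at provider $a$ is
\[
\chi_a^2(\gamma,h)=\frac{\big(\sum_{i\in I}\gamma_{ia}h_i-\sum_{i\in J}\I[A_i=a]h_i\big)^2}{\sum_{i\in I}\gamma_{ia}h_i^2+\sum_{i\in J}\I[A_i=a]h_i^2},\qquad 0/0:=0.
\]
Let $\Gamma$ be the set of matrices with entries in $[0,\kappa/m]$ and unit row sums that satisfy
\begin{equation}\label{eq:balance}
\tk{\chi^2(\gamma,h)}\le\Lambda_k(h):=10\ell_k+4L(h)/k\qquad\text{for all }h\in\cH,\ 1\le k\le m.
\end{equation}
The function $x^2/y$ is convex and lower semicontinuous, so $\Gamma$ is closed and convex. Besides the constant, we will use either or both of the following groups of functions. Each contributes at most $1/(3N)$ to the sum in \eqref{eq:kraft}.
\begin{itemize}
\item \emph{Outcome class.} Given a class $\cF$ of $[0,1]$-valued functions with $H(\cF,1/n)\le d$, include all differences of members of a smallest $1/n$-net in $\lVert\cdot\rVert_n$, with code length $2d+\log(3N)$. If $\log|\cF|\le d$, use $\cF$ itself as the net.
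\item \emph{Propensity class.} Suppose every $m\pi_a$ lies in a known symmetric convex class $\cG$ of functions bounded by $\kappa$. Include a smallest $\epsilon$-net of $\cG$ in $\lVert\cdot\rVert_n$, with code length $L_\cG=H(\cG,\epsilon)+\log(3N)$. Also add to $\Gamma$ the constraint that each column $(m\gamma_{ia})_{i\in I}$ lie in the closure of $\{(g_i)_{i\in I}:g\in\cG\}$.
\end{itemize}

Let $\hat\gamma$ be the Euclidean projection of the matrix $(\hat\pi_a(W_i))$ onto $\Gamma$. If $\Gamma$ is empty, set $\hat\gamma\equiv1/m$. With $n_a=\sum_i\I[A_i=a]$, define
\begin{equation}\label{eq:estimator}
\hat\psi_2(a)=\frac1{n_a}\sum_{i=1}^n\Big\{\I[A_i=a]\hat\mu(W_i)+\hat\gamma_{ia}\big(Y_i-\hat\mu(W_i)\big)\Big\},
\end{equation}
truncated to $[-1,2]$. Each summand uses the round in which $i$ is evaluated. Let $\hat\psi_1(a)$ be the provider's mean outcome, and let $\hat\psi_{\rm D}$ and $\hat\psi_{\rm R}$ be the difference and ratio of the two. An estimate with a zero denominator is set to zero.

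The weights do not use the provider labels in $I$. This matters because $Y-\mu(W)$ is centered given $W$, but not given $(W,A)$.

To state the error bound, put
\begin{gather*}
\lambda_k(L)=\tau_k+\sqrt{\frac{L}{kN}},\qquad
|h|_k=\min\Big\{\sqrt{m/k}\,\lVert h\rVert_n,\ \sqrt\kappa\,\lVert h\rVert_n+\tau_k\lVert h\rVert_\infty\Big\},\\
\omega_k=\min\Big\{\sqrt{\kappa_k},\ m\eta/\sqrt k,\ \epsilon+\sqrt\kappa\,\lambda_k(L_\cG)\Big\}.
\end{gather*}
The third entry of $\omega_k$ is present only when a propensity class is used.

\begin{theorem}[Finite-sample remainder bound]\label{thm:bound}
Suppose Assumptions~\ref{as:volume} and~\ref{as:share} hold and $\tau_k\le1$. For any family satisfying \eqref{eq:kraft}, let $B_k$ be the sum over the three rounds of
\begin{multline}\label{eq:B}
\tau_k\Big\{\tau_k+\sqrt{\kappa_k}\,\delta+\min\big(\sqrt{\kappa/m},\ \eta\sqrt{m/k}\big)\Big\}\\
+\inf_{c\in\mathbb R^{\cH}}\Big\{\sum_h|c_h|\,|h|_k\,\lambda_k(L(h))+\omega_k\Big\lVert\mu-\hat\mu-\sum_hc_hh\Big\rVert_n\Big\}.
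\end{multline}
Then, for $\bullet\in\{1,2,{\rm D}\}$ and every $x>0$,
\[
\E\tk{\R_\bullet}\lesssim\E B_k,\qquad P\big(\tk{\R_\bullet}>xB_k\big)\lesssim1/x .
\]
\end{theorem}

We estimate $\sigma_{\bullet,a}^2$ by $\hat\sigma_{\bullet,a}^2=P_n\hat\D_{\bullet,a}^2$. Here $\hat\D$ is the EIF evaluated at $n_a/n$, $\hat\psi$ and the cross-fitted $\hat\mu$ and $\hat\pi$.

\begin{theorem}[Asymptotic normality and efficiency]\label{thm:main}
Suppose Assumptions~\ref{as:volume} and~\ref{as:share} hold and $N\to\infty$. Suppose that in every round $\delta=o_P(1)$, $\eta=o_P(1)$, and one of the following holds.
\begin{enumerate}
\item[(i)] $\delta\eta=o_P(n^{-1/2})$.
\item[(ii)] An outcome class is used, $\hat\mu\in\cF$, $d\ge\log(3N)$, and, with $\xi=\inf_{f\in\cF}\lVert f-\mu\rVert_n$,
\[
\delta\sqrt{d/n}+\xi\min(1,\sqrt m\,\eta)=o_P(N^{-1/2}).
\]
\item[(iii)] A propensity class is used, $\kappa=O(1)$, $L_\cG\le n\epsilon^2$, and $\delta\epsilon=o_P(N^{-1/2})$.
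\end{enumerate}
Then $\hat\psi_1$, $\hat\psi_2$ and $\hat\psi_{\rm D}$ are efficient on average.

Further, let $\bullet\in\{1,2,{\rm D},{\rm R}\}$. Suppose $\min_a\sigma_{\bullet,a}^2/m$ is bounded away from zero and, for the ratio, that $\min_a\psi_2(a)$ is too. There are nonrandom sets $S_n$ of providers with $|S_n|/m\to1$ such that, along every sequence $a=a_n\in S_n$,
\[
\frac{\sqrt n\{\hat\psi_\bullet(a)-\psi_\bullet(a)\}}{\sigma_{\bullet,a}}\leadsto \mathcal N(0,1),\qquad
\frac{\hat\sigma_{\bullet,a}}{\sigma_{\bullet,a}}\to1\ \text{in probability}.
\]
\end{theorem}

Wald intervals therefore have asymptotically nominal coverage uniformly over $S_n$, and hence on average over all providers. If $m$ is bounded, $S_n$ eventually contains every provider. Case (i) then gives the conclusion of parts 2--4 of Theorem~4 of \citet{susmann} under their product-rate condition.

In case (ii), suppose $\mu\in\cF$ and $\delta=O_P(\sqrt{d/n})$. The condition holds whenever
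\[
d=o(\sqrt{nm}),
\]
and Theorem~\ref{thm:limit} shows that this cannot be relaxed. For logistic regression with $s$ active covariates out of $p$, for instance, one may take $d\asymp s\log(pn)$.

Often no propensity score has to be fitted. The choice $\hat\pi_a\equiv1/m$ gives $\E\eta^2\le\E\sum_a\pi_a(W)^2=P(Z=A)$. So $\eta=o_P(1)$ whenever reassignment rarely returns a patient to the same provider.

In case (iii), the outcome learner is arbitrary. If $H(\cG,\epsilon)\lesssim\epsilon^{-\alpha}$, we may take $\epsilon\asymp n^{-1/(2+\alpha)}$. The usual rate for learning one provider's relative propensity $m\pi_a$ from its own patients is only $N^{-1/(2+\alpha)}$.

The next result counts the exceptional providers.

\begin{theorem}[Number of exceptions]\label{thm:count}
Let $P\in\mathcal M(\cF,\kappa)$ with $\log|\cF|\le d$ and $\kappa=O(1)$. Suppose $m\to\infty$ and $m\log(3n)\le d=o(n/\log m)$. Use the outcome class $\cF$, least squares over $\cF$, and $\hat\pi_a\equiv1/m$. Then, for every fixed $t>0$ and $\bullet\in\{1,2,{\rm D}\}$,
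\[
\#\{a:\sqrt N|\R_\bullet(a)|>t\}=O_P(d^2/n).
\]
\end{theorem}

By Theorem~\ref{thm:limit}, this order is optimal when $2\le d^2/n\le m$ and $\kappa\ge2$. The quantity $d^2/n$ is $n$ times the fourth power of the outcome rate. The $n^{-1/4}$ rule is thus the condition for having no exceptions, and the $N^{-1/4}$ rule is the condition for having $o(m)$ of them.

\subsection{Direct Standardization}
The same threshold holds for $\phi$. Let $\bar\cF$ be a class of $[0,1]$-valued functions of $(a,w)$ with $H(\bar\cF,1/n)\le d$, so that $d$ includes the complexity of the provider effects. From $T$, obtain an estimate $\bar\mu_n\in\bar\cF$ of $\bar\mu$ and an estimate $\tilde g$ of $g_0(a,w)=1/\{m\pi_a(w)\}$. Put
\[
\lVert h\rVert_*^2=\frac1{nm}\sum_{i\in I}\sum_ah(a,W_i)^2,\qquad
b_a(g,h)=\sum_{i\in I}\Big(\I[A_i=a]g_i-\frac1m\Big)h(a,W_i).
\]
Let $\bar\cH$ consist of the differences of members of a smallest $1/n$-net of $\bar\cF$ in $\lVert\cdot\rVert_*$, and let $\bar L=m+2d+\log N$. Let $\hat g$ be the Euclidean projection of $(\tilde g(A_i,W_i))_{i\in I}$ onto the set of $g\in[0,K]^I$ with
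\begin{equation}\label{eq:direct}
\sum_a|b_a(g,h)|\le\lVert h\rVert_*\sqrt{2Kn\bar L}+K\bar L\qquad\text{for all }h\in\bar\cH .
\end{equation}
If this set is empty, take $\hat g\equiv1$. Combining the three rounds, define
\[
\hat\phi(a)=\frac1n\sum_{i=1}^n\Big\{\bar\mu_n(a,W_i)+m\,\I[A_i=a]\,\hat g_i\big(Y_i-\bar\mu_n(a,W_i)\big)\Big\}.
\]

\begin{theorem}[Efficiency for the direct parameter]\label{thm:direct}
Suppose Assumption~\ref{as:positivity} holds, $N\to\infty$, $\bar\mu\in\bar\cF$ and $d=o(\sqrt{nm})$. Suppose that in every round
\[
\lVert\bar\mu_n-\bar\mu\rVert_*=O_P(\sqrt{d/n}),\qquad \bar\eta^2:=\frac1n\sum_{i\in I}(\tilde g-g_0)^2(A_i,W_i)=o_P(1).
\]
Then $\hat\phi$ is efficient on average. If $\min_a\sigma_{\phi,a}^2/m$ is bounded away from zero, there are nonrandom sets $S_n$ with $|S_n|/m\to1$ such that $\sqrt n\{\hat\phi(a)-\phi(a)\}/\sigma_{\phi,a}\leadsto\mathcal N(0,1)$ along every sequence $a\in S_n$.
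\end{theorem}

\section{Discussion}\label{sec:discussion}
When providers share an outcome model, they can also share the cost of correcting its bias. For inference on most providers, the sample size in the fourth-root rule is then the provider volume. The dialysis study of \citet{susmann} has $n=30{,}297$ and $m=84$, so $\sqrt n\approx174$ and $\sqrt{nm}\approx1595$. These figures indicate scale only, since our theorems do not optimize constants.

The guarantee does not identify the exceptional providers, which may depend on $P$. Theorem~\ref{thm:limit} shows that exceptions cannot be avoided. This matters when a decision rests on a single provider's interval.

Our lower bounds are worst cases over classes of a given complexity. Special classes, such as smoothness classes, can allow more, and we do not claim that condition (iii) is necessary. The balancing problem is convex but may have exponentially many constraints. We have not given a polynomial-time algorithm or a numerical study, and finding tractable versions for particular learners is a natural next step.

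\appendix
\section*{Supplemental Material}

\section{Preliminary Results}
We use three elementary facts. First, Cauchy--Schwarz gives $\tk{xy}^2\le\tk{x^2}\tk{y^2}$. Second, for nonnegative numbers $x,y,c$,
\begin{equation}\label{eq:three}
(x-y)^2\le c(x+y)\quad\Longrightarrow\quad x\le3y+c,
\end{equation}
because $x-y\le(c+x+y)/2$. Third, suppose $\gamma$ has entries in $[0,\kappa/m]$ and unit row sums. Then $\sum_{a\in S}\gamma_{ia}\le k\kappa_k/m$ whenever $|S|=k$, so
\begin{equation}\label{eq:share}
\Big\lVert\Big(\sum_{i\in I}\gamma_{ia}f_i^2\Big)_a\Big\rVert_{[k]}\le N\kappa_k\lVert f\rVert_I^2,\qquad
\lVert f\rVert_I^2:=\frac1n\sum_{i\in I}f_i^2\le\lVert f\rVert_n^2 .
\end{equation}
We also use Bernstein's inequality in the following form. A sum of independent centered variables bounded by $u$, with variance at most $v$, exceeds $\sqrt{2vt}+ut/3$ with probability at most $e^{-t}$.

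\begin{lemma}\label{lem:top}
Let each $z_a$ be a sum of independent centered variables bounded by $u$, with variance at most $v_a$. The dependence across $a$ is arbitrary. Then
\[
\E\tk z\lesssim\sqrt{\ell_k\tk v}+u\ell_k,\qquad \E\tk{z^2}\lesssim\ell_k\max_av_a+u^2\ell_k^2 .
\]
\end{lemma}
\begin{proof}
By Bernstein's inequality, $|z_a|\le\sqrt{2v_at_a}+ut_a$ for variables $t_a\ge0$ with $P(t_a>x)\le2e^{-x}$. Since $\tk{t^2}\le\ell_k^2+k^{-1}\sum_a(t_a^2-\ell_k^2)_+$,
\[
\E\tk{t^2}\le\ell_k^2+\frac mk\int_{\ell_k}^\infty4xe^{-x}\,dx=\ell_k^2+\frac{4(\ell_k+1)}e\le4\ell_k^2 .
\]
Hence $\E\tk t\le2\ell_k$. Both claims follow by the Cauchy--Schwarz and Jensen inequalities.
\end{proof}

Write $\pi$ also for the matrix $(\pi_{ia})_{i\in I,\,a\le m}$. The next lemma uses the random-sign argument for self-normalized sums \citep{efron}, followed by convexity.

\begin{lemma}[The true propensities are balanced]\label{lem:feasible}
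With probability at least $1-1/N$, both $\tk{\chi^2(\pi,h)}$ and $\tk{\chi^2(\pi,h^2)}$ are at most $\Lambda_k(h)$ for all $h\in\cH$ and all $k$.
\end{lemma}
\begin{proof}
Condition on $\cT$. Put $s_i=1$ on $I$ and $s_i=-1$ on $J$. These are independent fair signs, independent of the provider labels. For $\gamma^\circ_{ia}=\I[A_i=a]$ we have
\[
\chi_a^2(\gamma^\circ,h)=Z_a^2,\qquad Z_a=\frac{\sum_{i\notin T:\,A_i=a}s_ih_i}{\big(\sum_{i\notin T:\,A_i=a}h_i^2\big)^{1/2}} .
\]
Given the labels, the $Z_a$ are independent, since they involve disjoint sets of signs. They satisfy $\E e^{xZ_a}\le e^{x^2/2}$. Integrating over $x\sim\mathcal N(0,1/2)$ gives $\E e^{Z_a^2/4}\le\sqrt2$. Thus, for $|S|=k$,
\[
\E\exp\Big\{\frac14\sum_{a\in S}\chi_a^2(\gamma^\circ,h)\Big\}\le2^{k/2}.
\]
Now fix the signs and the labels in $J$. The exponential is a convex function of $\gamma^\circ\ge0$, and the conditional mean of $\gamma^\circ$ is $\pi$. By Jensen's inequality, the last display also holds with $\pi$ in place of $\gamma^\circ$.

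There are at most $e^{k\ell_k}$ sets $S$, and $\ell_k\ge1$. Hence
\[
P\big(\tk{\chi^2(\pi,h)}>\Lambda_k(h)\mid\cT\big)\le e^{k\ell_k}\,2^{k/2}\,e^{-5k\ell_k/2-L(h)}\le3^{-k}e^{-L(h)} .
\]
The same bound holds for $h^2$ with the same threshold. Sum over $k$ and $h$, and use \eqref{eq:kraft}.
\end{proof}

\section{Proof of Theorem~\ref{thm:bound}}
\paragraph{Step 1: a good event.}
Fix $k$ and one round. Let $n_a^J=\sum_{i\in J}\I[A_i=a]$. Let $\cE$ be the event that the conclusion of Lemma~\ref{lem:feasible} holds and $\tk{n^J}\le(2+2/c_0)N$.

For $|S|=k$, the binomial variable $\sum_{a\in S}n_a^J$ has exponential moment at most $e^{2kN/c_0}$. Since $\ell_k\le N$, there are at most $e^{kN}$ such sets. Hence
\[
P(\cE^c)\le1/N+e^{-kN}\le2\tau_k^2 .
\]

Let $\mathcal S$ be generated by $\cT$, the folds and the provider labels in $J$. Both $\cE$ and $\hat\gamma$ are $\mathcal S$-measurable. Given $\mathcal S$, the pairs $(A_i,Y_i)$, $i\in I$, are independent and follow their conditional laws given $W_i$.

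On $\cE$ we have $\pi\in\Gamma$. For any $\gamma\in\Gamma$, \eqref{eq:three} gives $\sum_{i\in I}\gamma_{ia}\le3n_a^J+\chi_a^2(\gamma,1)$. Also $\Lambda_k(1)\lesssim N$. So $G_a=\sum_{i\in I}(\hat\gamma_{ia}+\pi_{ia})$ satisfies $\tk G\lesssim N$ on $\cE$.

Put $v=\hat\gamma-\pi$. Then $v_{ia}^2\le(\kappa/m)(\hat\gamma_{ia}+\pi_{ia})$. On $\cE$ we also have $\sum_{i,a}v_{ia}^2\le n\eta^2$, because projection onto $\Gamma$ does not increase the distance to $\pi$. Therefore, on $\cE$,
\begin{equation}\label{eq:v}
\Big\lVert\Big(\sum_{i\in I}v_{ia}^2\Big)_a\Big\rVert_{[k]}\lesssim N\min\big(\kappa/m,\ m\eta^2/k\big).
\end{equation}

\paragraph{Step 2: decomposition.}
Let $\Delta=\mu-\hat\mu$ and $\beta_a(f)=\sum_{i\in I}v_{ia}f_i$, and define
\begin{equation}\label{eq:U}
U_a=-\sum_{i\in I}(\I[A_i=a]-\pi_{ia})\Delta_i+\sum_{i\in I}v_{ia}(Y_i-\mu_i)+\beta_a(\Delta).
\end{equation}
Let $r_a$ be the sum of $U_a/(np_a)$ over the three rounds. Put $x_a=n_a/(np_a)-1$ and $z_a=P_n\D_{2,a}$. If $n_a>0$, expanding \eqref{eq:estimator} shows that before truncation
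\[
\hat\psi_2(a)-\psi_2(a)=\frac{z_a+r_a}{1+x_a}.
\]
If $|x_a|\le1/2$ and $|z_a|,|r_a|\le1/4$, this is at most one in absolute value. Truncation is then inactive, and $|\R_2(a)|\le2|r_a|+x_a^2+z_a^2$. In every case $|\R_2(a)|\le2+|z_a|$. Writing $\cE^*$ for the intersection of the three good events, we obtain
\begin{equation}\label{eq:linear}
|\R_2(a)|\lesssim|r_a|\,\I[\cE^*]+(1-\I[\cE^*])+x_a^2+z_a^2 .
\end{equation}
Both $x_a$ and $z_a$ are sums of independent centered terms of size $O(1/N)$, with total variance $O(1/N)$. By Lemma~\ref{lem:top} and Step 1, the last three terms of \eqref{eq:linear} have expected $[k]$-norm $O(\tau_k^2)$. The same argument applies to $\R_1$ with $r_a=0$, and $\R_{\rm D}=\R_1-\R_2$.

It now suffices to show, in each round, that $N^{-1}\E(\tk U\,\I[\cE]\mid\cT)$ is at most a constant times \eqref{eq:B}. That expression is $\cT$-measurable. Taking expectations then gives the first claim, and the conditional Markov inequality gives the second.

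\paragraph{Step 3: the centered sums.}
Apply Lemma~\ref{lem:top} given $\mathcal S$ to the first two sums in \eqref{eq:U}. Their summands are centered and bounded by one. Their variances are controlled by \eqref{eq:share} and \eqref{eq:v}, respectively. After division by $N$, they contribute at most a constant times the first line of \eqref{eq:B}.

For the third term, fix $c\in\mathbb R^{\cH}$ given $\cT$, and write $\Delta=\sum_hc_hh+f$. By linearity, it remains to bound $\beta(h)$ and $\beta(f)$.

\paragraph{Step 4: balanced functions.}
Let $Q_a(h)=\sum_{i\in J}\I[A_i=a]h_i^2$. The quantity $\beta_a(h)$ is the difference of the unstandardized imbalances of $\hat\gamma$ and $\pi$. On $\cE$, both matrices satisfy \eqref{eq:balance}. Cauchy--Schwarz and \eqref{eq:share} give
\begin{equation}\label{eq:beta}
\tk{\beta(h)}\le2\sqrt{\Lambda_k(h)}\,\Big(N\kappa_k\lVert h\rVert_I^2+\tk{Q(h)}\Big)^{1/2}.
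\end{equation}
Summing over all providers shows that $\tk{Q(h)}\le N(m/k)\lVert h\rVert_n^2$. Also $Q_a(h)\le\sum_{i\notin T}\I[A_i=a]h_i^2$. Given $\cT$, this last sum has mean at most $N\kappa\lVert h\rVert_n^2$ and variance at most $N\kappa\lVert h\rVert_n^2\lVert h\rVert_\infty^2$. Its terms are bounded by $\lVert h\rVert_\infty^2$. Lemma~\ref{lem:top} yields
\[
\E(\tk{Q(h)}\mid\cT)\lesssim N\big(\sqrt\kappa\lVert h\rVert_n+\tau_k\lVert h\rVert_\infty\big)^2 .
\]
Finally, $\kappa_k\lVert h\rVert_n^2\le|h|_k^2$ and $\Lambda_k(h)\le10N\lambda_k(L(h))^2$. Hence
\[
N^{-1}\E\big(\tk{\beta(h)}\,\I[\cE]\mid\cT\big)\lesssim|h|_k\,\lambda_k(L(h)).
\]

\paragraph{Step 5: an arbitrary function.}
We show that $\tk{\beta(f)}\lesssim N\omega_k\lVert f\rVert_n$ on $\cE$, for every $f$.

The inequality $\beta_a(f)^2\le G_a\sum_{i\in I}(\hat\gamma_{ia}+\pi_{ia})f_i^2$, with Step 1 and \eqref{eq:share}, gives the first entry of $\omega_k$. The inequality $\beta_a(f)^2\le n\lVert f\rVert_n^2\sum_{i\in I}v_{ia}^2$, with \eqref{eq:v}, gives the second.

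For the third, suppose a propensity class is used. For $|S|=k$ and signs $(u_a)_{a\in S}$, set
\[
g_i=\frac m{2k}\sum_{a\in S}u_av_{ia},\quad i\in I,\qquad\text{so that}\qquad
\max_{S,u}\,\langle g,f\rangle_I=\frac{\tk{\beta(f)}}{2N}.
\]
Here $\langle\cdot,\cdot\rangle_I$ is the inner product of $\lVert\cdot\rVert_I$. By symmetry and convexity, $g$ lies in the closure of the restriction of $\cG$ to $I$. So some member $h$ of the net has $\lVert g-h\rVert_I\le\epsilon$.

Since $|h|\le\kappa$, the definition of $\chi_a^2(\pi,h^2)$ and \eqref{eq:three} imply
\[
Q_a(h)\le3\sum_{i\in I}\pi_{ia}h_i^2+\kappa^2\chi_a^2(\pi,h^2).
\]
Let $\lambda^2=(10\ell_k+4L_\cG/k)/N$. On $\cE$ we obtain $\tk{Q(h)}\le3N\kappa\lVert h\rVert_I^2+N\kappa^2\lambda^2$. Now \eqref{eq:beta} gives
\[
\lVert h\rVert_I^2-\epsilon\lVert h\rVert_I\le\langle g,h\rangle_I\le\frac{\tk{\beta(h)}}{2N}\le2\sqrt\kappa\,\lambda\lVert h\rVert_I+\kappa\lambda^2 .
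\]
Hence $\lVert h\rVert_I\le\epsilon+3\sqrt\kappa\lambda$, and so $\lVert g\rVert_I\le2\epsilon+3\sqrt\kappa\lambda$. This holds for all $S$ and $u$. Cauchy--Schwarz gives $\tk{\beta(f)}\le2N(2\epsilon+3\sqrt\kappa\lambda)\lVert f\rVert_n$, which is the third entry.

Combining Steps 3--5 and taking the infimum over $c$ completes the proof.\qed

\section{Proof of Theorem~\ref{thm:main}}
At $k=m$ we have $\tau_m=N^{-1/2}$, $\kappa_m=1$, $|h|_m\le\lVert h\rVert_n$ and $\lambda_m(L)=N^{-1/2}+\sqrt{L/n}$. The first line of \eqref{eq:B} is $o_P(N^{-1/2})$. We bound the infimum in each case.

In case (i), take $c=0$. The bound is $\sqrt m\,\eta\delta$.

In case (ii), choose one net point within $\xi+2/n$ of $\mu$ and another within $1/n$ of $\hat\mu$. Their difference $h$ has $\lVert\Delta-h\rVert_n\le\xi+3/n$. Since $\xi\le\delta$, it also has $\lVert h\rVert_n\le2\delta+3/n$. The bound is
\[
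(2\delta+3/n)\big(N^{-1/2}+\sqrt{3d/n}\big)+(\xi+3/n)\min(1,\sqrt m\,\eta).
\]
If $d>n$, use $c=0$ instead, which gives $\delta\le\delta\sqrt{d/n}$.

In case (iii), take $c=0$. The bound is $O\{\delta(\epsilon+N^{-1/2})\}$.

Each bound is $o_P(N^{-1/2})$, so Theorem~\ref{thm:bound} gives efficiency on average.

Next, using the cross-fitted estimates, define
\[
Z_a=\sqrt N\big(|\R_1(a)|+|\R_2(a)|\big)+\frac mn\sum_{i=1}^n\Big\{(\hat\pi_{ia}-\pi_{ia})^2+(\pi_{ia}+\I[A_i=a])\Delta_i^2\Big\}.
\]
The average over $a$ of the second term is at most the sum of $\eta^2+2\delta^2$ over the rounds. So $m^{-1}\sum_aZ_a=o_P(1)$, and $\alpha_n:=m^{-1}\sum_a\E(Z_a\wedge1)\to0$. Let
\[
S_n=\{a:\E(Z_a\wedge1)\le\sqrt{\alpha_n}\}.
\]
Then $|S_n|\ge(1-\sqrt{\alpha_n})m$, and $Z_a=o_P(1)$ along any sequence $a\in S_n$.

Along such a sequence, $\hat\psi_1(a)$ and $\hat\psi_2(a)$ have errors $O_P(N^{-1/2})$ and remainders $o_P(N^{-1/2})$. The same follows for the difference and, by Taylor expansion, for the ratio. Since $|\D_{\bullet,a}|/(\sqrt n\,\sigma_{\bullet,a})=O(N^{-1/2})$, the Lindeberg theorem gives normality.

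For the variance, let $\hat p_a=n_a/n$. Then
\[
\hat p_a\hat\D_{2,a}-p_a\D_{2,a}=(\hat\pi_a-\pi_a)(Y-\hat\mu)+(\pi_a-\I[A=a])\Delta-\I[A=a]\{\hat\psi_2(a)-\psi_2(a)\}.
\]
The empirical second moment of this expression is $o_P(1/m)$. The same holds for $\D_{1,a}$. We also have $\hat p_a/p_a\to1$ in probability and $P_n(\D_{1,a}^2+\D_{2,a}^2)=O_P(m)$. It follows that $P_n(\hat\D_{\bullet,a}-\D_{\bullet,a})^2=o_P(m)$ for all four parameters. Finally, $\operatorname{Var}(P_n\D_{\bullet,a}^2)=O(m^3/n)=o(m^2)$. Thus $\hat\sigma_{\bullet,a}^2=\sigma_{\bullet,a}^2+o_P(m)$.\qed

\section{Proof of Theorem~\ref{thm:minimax}}
\subsection{Upper bound}\label{app:upper}
Use the outcome class $\cF$, least squares over $\cF$, and $\hat\pi_a\equiv1/m$. For $f\in\cF$ and $g=f-\mu$, Hoeffding's lemma gives
\[
\E\big[e^{2(Y-\mu)g-g^2}\mid W\big]\le e^{-g^2/2}\le1-g^2/3 .
\]
Selecting $f$ requires $\sum_{i\in T}\{2(Y_i-\mu_i)g_i-g_i^2\}\ge0$. Each patient is in $T$ with probability $1/3$, so this event has probability at most $\exp(-n\E g^2/9)$. A union bound and integration give $\E\delta^2\le9(d+1)/n$.

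Let $x=\sqrt{\kappa_kd/n}$ and $y=\sqrt{d/(kN)}$, so that $x\le y$. If $x\ge1$, the claim holds because the estimator is bounded. Suppose $x<1$. Lemma~\ref{lem:top} gives $\E\tk{(P_n\D_{{\rm D},a})_a}\lesssim\tau_k$. The first line of \eqref{eq:B} also has expectation $O(\tau_k)$.

If $y\ge1$, the choice $c=0$ bounds the expected infimum by $O(x)$. If $y<1$, use the fact that $\Delta\in\cH$. With $y_0=\sqrt{\log(3N)/(kN)}$, the expected infimum is at most a constant times
\[
(x+\tau_k)(\tau_k+y+y_0)\lesssim\tau_k+xy+xy_0 .
\]
Either $y_0\le y$, or $xy_0\le y_0^2\lesssim N^{-1/2}\le\tau_k$. Theorem~\ref{thm:bound} now gives the upper bound.

\subsection{A family of nearly indistinguishable laws}\label{app:family}
Fix $2\le k'\le m$, $q\in[k'/m,1]$, $s\in(0,1/4]$ and $t\in(0,1/2]$ with
\begin{equation}\label{eq:budget}
4nqs^2\le d/4,\qquad k'Nt^2\le d/4 .
\end{equation}
Choose $\zeta\in\mathbb R^m$ with sum zero, $1/2\le|\zeta_a|\le1$ for $a\le k'$, and $\zeta_a=0$ otherwise. One can use pairs $(1,-1)$, with one triple $(1,-\frac12,-\frac12)$ if $k'$ is odd.

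Let $M=\lfloor e^d\rfloor-1\ge e^d/2$. Let $W=(X_0,\dots,X_M)$ have independent coordinates, where $X_0$ is Bernoulli$(q)$ and the others are fair signs. Under $P_0$, each provider $a\le k'$ has propensity $\pi_a^0=X_0/(mq)$, and the other providers share the remaining probability equally. The outcome is Bernoulli$(1/2)$, independent of $(W,A)$. For $1\le j\le M$, set
\[
\frac{dP_j}{dP_0}=\rho_j=1+X_0X_j\{t\zeta_A+2s(2Y-1)\}.
\]
This is nonnegative and has conditional mean one given $W$. Averaging over $X_j$ shows that $(A,Y)$ has the same law under every $P_j$. In particular, $p_a=1/m$ and $\psi_1(a)=1/2$. Direct calculation gives, under $P_j$,
\begin{equation}\label{eq:values}
\mu=\tfrac12+sX_0X_j,\qquad \pi_a=\pi_a^0(1+t\zeta_aX_0X_j),\qquad \psi_2(a)=\tfrac12+st\zeta_a .
\end{equation}
For $j\ne j'$ we have $\E_0\rho_j\rho_{j'}=1$, while $\E_0\rho_j^2\le1+k't^2/m+4qs^2$. By \eqref{eq:budget}, the chi-squared divergence of $M^{-1}\sum_{j\ge1}P_j^n$ from $P_0^n$ is at most $e^{d/2}/M\le2e^{-d/2}$. Therefore
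\begin{equation}\label{eq:tv}
\operatorname{TV}\Big(P_0^n,\ \frac1M\sum_{j=1}^MP_j^n\Big)\le e^{-d/4}.
\end{equation}

\subsection{Lower bound}
Take $k'=\max(k,2)$ and
\[
q=\min\Big\{1,\max\Big(\frac2\kappa,\frac{2k'}m\Big)\Big\},\qquad
s=\frac14\Big(1\wedge\sqrt{\frac d{nq}}\Big),\qquad
t=\frac12\Big(1\wedge\sqrt{\frac d{k'N}}\Big).
\]
We check Assumption~\ref{as:share}. If $q=1$, all propensities are at most $2/m$. If $q<1$, the first $k'$ are at most $2/(mq)\le\kappa/m$, and the others are at most $1/(m-k')\le2/m$.

Let $\cF$ consist of the $M+1$ outcome regressions. The vector $\psi_{\rm D}$ equals $0$ under $P_0$ and $-st\zeta$ under every other $P_j$. By the triangle inequality and \eqref{eq:tv}, the maximal risk of any estimator is at least
\[
\tfrac12(1-e^{-d/4})\,st\,\tk\zeta\ge st/12 .
\]
The same bound holds for the absolute error at provider 1 alone. Since $q\le4/\kappa_k$ and $k'\le2k$, this gives the second term of the rate.

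For the first term, keep the same $\cF$. Let $A$ be uniform and independent of $W$, and let $Y$ given $(W,A=a)$ be Bernoulli$(\frac12+\theta_a)$, where $\sum_a\theta_a=0$. Then $\mu\equiv\frac12\in\cF$ and $\psi_{\rm D}=\theta$.

Form $r=\max(1,\lfloor k/2\rfloor)$ disjoint blocks, each made of $G=\lfloor m/(2r)\rfloor$ pairs of providers. Then $k/3\le r\le k$ and $\ell_k/4\le\log(2G)\le2\ell_k$. Put $u^2=\log(2G)/(32N)\le1/16$. Independently in each block, choose uniformly one pair and one of the values $\pm(u,-u)$ for it. Set all other entries of $\theta$ to zero.

Fix the choices in all blocks but one. Relative to the sample law in which that block is zero, each of its $2G$ options has a likelihood ratio with second moment
\[
(1+8u^2/m)^n\le(2G)^{1/4}.
\]
The probability of identifying the option is at most $(2G)^{-1}$ times the expected maximum of these ratios. Bounding the maximum by the root of the sum of squares shows that it is at most $(2G)^{-3/8}<4/5$.

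Errors below $u/2$ throughout the block would identify the option. So the largest error in each block has expectation at least $u/10$. The Bayes risk in $\tk\cdot$ is therefore at least $ru/(10k)\gtrsim\tau_k$.\qed

\section{Proof of Theorem~\ref{thm:limit}}
The hypotheses imply $d\to\infty$. Use the family of Section~\ref{app:family} with
\[
q=1,\qquad k'=k,\qquad s=\tfrac14\sqrt{d/n},\qquad t=c_1\sqrt{m/d}.
\]
Since $k=O(d^2/n)$, condition \eqref{eq:budget} holds for a small enough constant $c_1\in(0,1/2]$. In addition to \eqref{eq:values}, we have under $P_j$
\[
\bar\mu(a,W)=\frac12+\frac{sX_j}{1+t\zeta_aX_j},\qquad \phi(a)=\frac12-\frac{st\zeta_a}{1-t^2\zeta_a^2}.
\]
Let $\psi$ denote the parameter in question, and let superscripts indicate the law. The value $\psi^j$ is the same for all $j\ge1$. With $t_0=c_1/48$,
\[
\sqrt N|\psi^j(a)-\psi^0(a)|\ge\sqrt Nst/2=6t_0\qquad(a\le k).
\]

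The EIF $\D_a^0$ depends only on $(A,Y)$, so it has mean zero under every $P_j$. For $\psi_2$,
\[
\D_a^j-\D_a^0=t\zeta_aX_j(Y-\mu)-sX_j+m\,\I[A=a]\,s(X_j-t\zeta_a).
\]
Its $L_2(P_j)$ norm is at most $t+3s\sqrt m=o(\sqrt m)$. For $\psi_{\rm D}$, the difference is the negative of this. For $\phi$, its norm is $O\{(s+t)\sqrt m\}$, which is $o(\sqrt m)$ when $m=o(d)$. By the Chebyshev and Markov inequalities, uniformly in $j$,
\begin{equation}\label{eq:few}
P_j\Big(\#\{a\le k:\sqrt N|P_n(\D_a^j-\D_a^0)|>2t_0\}>k/4\Big)\to0 .
\end{equation}

Consider the statistic $\check\psi(a)=\hat\psi(a)-P_n\D_a^0$. Let $F$ be the event that $\sqrt N|\check\psi(a)-\psi^0(a)|\ge3t_0$ for at least $k/2$ providers $a\le k$. If $P_0(F)\ge1/4$, the claim holds under $P_0$.

Otherwise, for large $n$, \eqref{eq:tv} gives some $j\ge1$ with $P_j(F^c)\ge1/2$. On $F^c$, more than $k/2$ providers $a\le k$ have $\sqrt N|\check\psi(a)-\psi^j(a)|>3t_0$. The remainder under $P_j$ is
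\[
\check\psi(a)-\psi^j(a)-P_n(\D_a^j-\D_a^0),
\]
so \eqref{eq:few} completes the proof.\qed

\section{Proof of Theorem~\ref{thm:count}}
For large $n$, the hypotheses give $\tau_k^2\le d/n\le1$ for every $k$. They also give $\Delta\in\cH$ with $L(\Delta)\le3d$. From Section~\ref{app:upper}, $\E\delta^2\lesssim d/n$. Theorem~\ref{thm:bound} yields, uniformly in $k$,
\[
\sqrt N\,\E\tk{\R_\bullet}\le C\sqrt{\log(em)}\Big(\sqrt{d/n}+m^{-1/2}\Big)+\frac{Cd}{\sqrt{nk}}=o(1)+\frac{Cd}{\sqrt{nk}} .
\]
Given $x>0$, let $k=\lceil xd^2/n\rceil$. If $k>m$, the count cannot reach $xd^2/n$. Otherwise, reaching it implies $\sqrt N\tk{\R_\bullet}>t$. By Markov's inequality, this has probability at most $o(1)+C/(t\sqrt x)$.\qed

\section{Proof of Theorem~\ref{thm:direct}}
Fix a round and write $g_{0i}=g_0(A_i,W_i)\in[0,K]$. Condition on the covariates and the folds. For $h\in\bar\cH$ and $u\in\{-1,1\}^m$,
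\[
\sum_au_ab_a(g_0,h)=\sum_{i\in I}(Z_i-\E Z_i),\qquad Z_i=u_{A_i}\,g_{0i}\,h(A_i,W_i).
\]
The $Z_i$ are independent, $|Z_i|\le K$, and $\sum_i\E Z_i^2\le Kn\lVert h\rVert_*^2$. Apply Bernstein's inequality and a union bound over the at most $2^me^{2d}$ pairs $(u,h)$. This shows that $g_0$ satisfies \eqref{eq:direct} with probability at least $1-1/N$.

We work on that event. There $\hat g$ also satisfies \eqref{eq:direct}, and projection gives $\sum_{i\in I}(\hat g_i-g_{0i})^2\le n\bar\eta^2$.

With $\Delta=\bar\mu-\bar\mu_n$, the round contributes to $\R_\phi(a)$ the amount
\[
\frac1N\Big[b_a(\hat g,\Delta)+\sum_{i\in I}\I[A_i=a](\hat g_i-g_{0i})\{Y_i-\bar\mu(a,W_i)\}\Big].
\]
Condition on everything except the outcomes in $I$. The terms of the second sum are then independent and centered. By Cauchy--Schwarz, this sum contributes at most $n^{-1}\sqrt{mn}\,\bar\eta=\bar\eta/\sqrt N$ to the expected $[m]$-norm. Its contribution is therefore $o_P(N^{-1/2})$.

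For the first term, write $\Delta=h+f$ with $h\in\bar\cH$ and $\lVert f\rVert_*\le2/n$. By Cauchy--Schwarz,
\[
\frac1n\sum_a|b_a(\hat g,f)|\le(K\sqrt m+1)\lVert f\rVert_*=o(N^{-1/2}).
\]
By \eqref{eq:direct} and $\lVert h\rVert_*=O_P(\sqrt{d/n}+1/n)$,
\[
\frac1n\sum_a|b_a(\hat g,h)|=O_P\Big(\frac{m+d+\log N}n\Big)=o_P(N^{-1/2}).
\]
Summing over the rounds proves efficiency on average.

Construct $S_n$ as in the proof of Theorem~\ref{thm:main}, now with $Z_a=\sqrt N|\R_\phi(a)|$. Since $|\D_{\phi,a}|\le Km+1$, the Lindeberg theorem gives the normal limit.\qed

\end{document}
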